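# Analysis of Exact Inverses of ReLU-Networks via Their Denominators

Claude

*Autonomous unpublished manuscript*

## Abstract

An injective ReLU network without biases can be undone by a second ReLU network. We determine how large this second network has to be, up to a polynomial, for every such network with rational weights. Its description length is governed by two quantities: the Boolean cost of approximate inversion, and the length of one integer, the common denominator needed to invert all linear pieces. As a consequence, small ReLU networks are not closed under inversion. One convolutional residual block, arbitrarily close to the identity, has only exponentially large inverses at any depth. Redundancy removes this obstruction at a precise rate. A random residual block with $n$ inputs and $n+k$ outputs has an inverse of size $2^{\Theta(n/(k+1))}$, up to polynomial factors. A random ternary ReLU layer with constant expansion has an inverse of polynomial size.

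## 1 Introduction

Inverting a neural network is a basic step in feature reconstruction, in normalizing flows and in inverse problems with learned forward models. Behrmann, Dittmer, Fernsel and Maaß [4] analyzed two obstacles to it. A ReLU network $F$ may be invariant to a perturbation of its input, or it may react so weakly that the inverse is unstable. They also asked whether a further layer can act as a pre-conditioner, and pointed out the difficulty: one set of weights has to fit the linearizations on all input polytopes at once.

The strongest form of this question asks for a ReLU network $G$ with

$$G(F(x))=x\qquad\text{for all }x .$$

We call $G$ a *decoder*. Coupling layers [7] and concatenated ReLU layers [19] have small decoders by design. Invertible residual blocks [5] and general injective layers are instead inverted by an iteration or by a linear program. Do they have small decoders too?

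We show that there is a third obstacle, which is arithmetic. A linearization without any invariant direction over the real numbers can still have one modulo a prime. Every such prime must appear in the weights of a rational decoder, and there can be exponentially many of them. This observation is elementary. Our main theorem is its converse: once these denominators are paid for, every Boolean circuit that inverts $F$ approximately can be turned into a ReLU network that inverts $F$ exactly, at every real input.

### 1.1 Related Work and Contributions

Injectivity of ReLU layers is characterized in [16]. For Gaussian layers, the injectivity threshold is determined in [24] and the optimal condition number in [23]. These works do not bound the size of a decoder.

Every continuous piecewise linear map is a ReLU network [1], even with two hidden layers [6], but the general constructions are not of polynomial size. Exact networks of polynomial size are known for particular problems, such as maximum flow [10]. The exponential lower bounds of [21, 17, 12] restrict the depth and concern functions that have small deep networks. Divisibility arguments are used in [8, 2] to bound the depth of networks whose weights are integers or fractions of a fixed base. Vardi et al. [22] simulate Boolean circuits by ReLU networks, approximately and in $L^2$, to show that size lower bounds meet the barriers of circuit complexity.

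Our construction uses three known ideas: bit extraction [3], a median over shifted copies to repair the transition regions of the bits [13], and the fixing of one variable per round in strongly polynomial algorithms [20]. We combine them at the scale of the current residual, which makes the error vanish after finitely many rounds.

The contributions are the following:

- We characterize the size of the smallest decoder of every injective network up to a polynomial, with no restriction on the depth of either network. The same invariant gives size–depth lower bounds for decoders with arbitrary real weights. (See Section 2.1.)
- We give an explicit, nearly isometric convolutional block all of whose decoders are exponentially large. No complexity assumption is needed. (See Section 2.2.)
- We determine the trade-off between redundancy and decoder size for random residual blocks, and construct polynomial-size decoders for random ReLU layers. (See Section 3.)

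### 1.2 Notation

- **Network:** a directed acyclic graph. Each hidden neuron applies ReLU to an affine combination of inputs and earlier neurons. Each output is such an affine combination. The depth is the largest number of hidden neurons on a path. Skip connections can be removed at polynomial cost.
- **Size:** the number of nodes plus the number of binary digits in the numerators and denominators of all nonzero weights and biases. Weights are rational unless stated otherwise.
- **Network to be inverted:** $F:\mathbb R^n\to\mathbb R^m$, injective, without biases and of size $s$. Decoders may have biases. For biases in $F$, see Remark 7.
- **Pieces:** the matrices $J\in\mathbb Q^{m\times n}$ with $F(x)=Jx$ on a nonempty open set. They have rank $n$.
- **Smallest decoder:** $\operatorname{Dec}(F)$ is the least size of a decoder of $F$.
- **Residual block:** a network $F(x)=(x,0)+H(x)$ from $\mathbb R^n$ to $\mathbb R^{n+k}$, where $H$ has Euclidean Lipschitz constant at most $1/2$.

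We write $|\cdot|$ for the maximum norm and its operator norm, and $\log$ for the binary logarithm. The symbols $c,C$ denote positive absolute constants, and $\operatorname{poly}$ denotes a fixed polynomial. They may change from line to line.

## 2 Size of Exact Inverses

### 2.1 Theoretical Analysis

On each input polytope a decoder has to apply a left inverse of the corresponding piece. Our main tool records the denominators that this requires.

**Definition 1 (Inverse denominator).** For $J\in\mathbb Q^{m\times n}$ of rank $n$, let $q(J)$ be the least positive integer $q$ such that $KJ=qI$ for some integer matrix $K$. The *inverse denominator* of $F$ is

$$q(F)=\operatorname{lcm}\{q(J): J\text{ is a piece of }F\}.$$

The integers $q$ for which such a $K$ exists form an ideal, so they are exactly the multiples of $q(J)$. For square $J$, the number $q(J)$ is the common denominator of $J^{-1}$. In general its prime factors describe invariances over finite fields.

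**Lemma 2 (Invariance modulo a prime).** Let $T$ be a positive integer such that $TJ$ is an integer matrix.

1. $q(J)$ divides every $n\times n$ minor of $TJ$.
2. A prime $p\nmid T$ divides $q(J)$ if and only if $TJ$ has a nonzero null vector modulo $p$.

The second quantity is the cost of inverting $F$ numerically on a digital computer. We fix a sufficiently large absolute integer $C_0$, chosen in Appendix A1.3.

**Definition 3 (Approximate inverter).** An approximate inverter of $F$ is a Boolean circuit with the following property for some $t\ge1$. It reads $y\in2^{-t}\mathbb Z^m$ in fixed-point notation. Whenever $|x|\le1$ and $|y-F(x)|\le2^{-t}$, it returns $x'$ with $|x'-x|\le2^{-s^{C_0}}$. We write $\operatorname{Circ}(F)$ for the least size of such a circuit, counting its input and output wires.

An approximate inverter handles finitely many inputs at finite precision, and it may branch discontinuously. A decoder has to be continuous and exact at every real input. The main theorem shows that $q(F)$ accounts for the whole difference. All results of this section are proven in Appendix A1.

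**Theorem 4 (Size of exact inverses).** For every injective network $F$ of size $s$,

$$\log q(F)\le\operatorname{Dec}(F)\le\operatorname{poly}\big(s+\operatorname{Circ}(F)+\log q(F)\big)$$

and $\operatorname{Circ}(F)\le\operatorname{poly}(s+\operatorname{Dec}(F))$.

Thus a family of networks has decoders of polynomial size if and only if it has approximate inverters of polynomial size and its inverse denominators have polynomially many digits.

The decoder keeps an estimate of the unknown input $x$ and alternates two steps. First, it guesses the active neurons and applies a left inverse of the corresponding piece. The resulting error is bounded by a multiple of the largest pre-activation whose sign is still uncertain, however small that value is. Second, it runs the approximate inverter at the scale of the new error, which settles this sign. Each round settles at least one neuron, so the process ends with error zero.

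For the standard invertible layers, the Boolean term disappears.

**Corollary 5 (Layers and residual blocks).**

1. If $F$ is an injective layer $\operatorname{ReLU}(Ax)$ or a residual block, then
$$\log q(F)\le\operatorname{Dec}(F)\le\operatorname{poly}(s+\log q(F)).\tag{1}$$
2. A residual block with $k=0$ whose pieces all have the same determinant has a decoder of size $\operatorname{poly}(s)$. This includes all volume-preserving blocks.
3. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, then (1) holds for all injective networks.

By the last statement, any superpolynomial lower bound that is not explained by $q(F)$ would prove $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

Real weights can store arbitrarily many digits. For decoders of moderate depth, this does not remove the obstruction.

**Theorem 6 (Real weights).** Let $G$ be a decoder of $F$ with arbitrary real weights and biases, $N_G$ hidden neurons and depth $D$. Then

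$$(N_G+1)^D\ge c\,s^{-3}\log q(F).$$

**Remark 7 (Biases).** If $F$ has biases, add an input $x_0$, multiply all biases by $|x_0|$, and append $x_0$ to the output. This gives a network $\widetilde F$ without biases. The same operation turns a decoder of $F$ into one of $\widetilde F$, by homogeneity for $x_0\ne0$ and by continuity for $x_0=0$. Conversely, setting $x_0=1$ turns a decoder of $\widetilde F$ into one of $F$. Sizes change by constant factors, so Theorem 4 applied to $\widetilde F$ covers every network that has a decoder.

### 2.2 Analysis of a Convolutional Block

The inverse denominator can be huge for very simple networks. Consider signals of length $r$ with five channels $(a_j,b_j,c_j,d_j,e_j)$, where $1\le j\le r$. Let $A$ be the zero-padded convolution with kernel size three given by

$$(Ax)_j=\big(a_{j-1}+e_j,\;\;a_j,\;\;a_j,\;\;d_{j+1}+b_j-c_j,\;\;d_j\big).$$

Fix a power of two $\delta\le1/8$ and put

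$$F_r(x)=x-\delta A\operatorname{ReLU}(x).$$

Every row and column of $A$ has at most three nonzero entries, all equal to $\pm1$. Hence $F_r$ is a bijection that changes Euclidean distances by a factor between $1-3\delta$ and $1+3\delta$.

**Theorem 8 (Exponentially large inverse).** Every decoder of $F_r$, of any depth, has size at least $c\,2^{r/2}$. Every decoder with real weights, $N_G$ hidden neurons and depth $D$ satisfies

$$(N_G+1)^D\ge c\,2^{r/2}\big/\big(r\log(1/\delta)\big)^3 .$$

**Effect of exactness:** Unrolling the iteration $x\leftarrow y+\delta A\operatorname{ReLU}(x)$ gives relative error $\varepsilon$ with $O(r\log(1/\varepsilon))$ neurons. Theorem 8 shows that the limit of this iteration has no feedforward description of subexponential length. In particular, one contractive equilibrium layer can be exponentially more succinct than any feedforward ReLU network.

## 3 Redundancy

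### 3.1 Theoretical Analysis

A tall matrix has many left inverses, and a decoder may choose one with a small denominator. Additional outputs should therefore make exact inversion cheaper. For a single random integer matrix, the effect of additional rows is well understood [14]. Here we need it for $2^n$ dependent pieces at once.

Let $0\le k\le n$. Let $A\in\mathbb Z^{(n+k)\times n}$ have independent entries, uniform on the $4^n$ integers in $(-4^n/2,4^n/2]$. Let $T$ be the least power of two with $T\ge2n4^n$. Then

$$F(x)=(x,0)+T^{-1}A\operatorname{ReLU}(x)\tag{2}$$

is a residual block of size $\operatorname{poly}(n)$ with $k$ redundant outputs. The results of this section are proven in Appendix A2.

**Theorem 9 (Trade-off between redundancy and size).** With probability $1-O(1/n)$, the block (2) satisfies

$$n^{-3}\,2^{n/(k+1)}\le\operatorname{Dec}(F)\le\big(n\,2^{n/(k+1)}\big)^{C}.$$

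On the same event, every decoder with real weights, $N_G$ hidden neurons and depth $D$ satisfies $(N_G+1)^D\ge n^{-C}2^{n/(k+1)}$.

For $k=0$, this shows that the behavior in Theorem 8 is typical. Decoders of polynomial size appear precisely when $k$ reaches the order $n/\log n$. The reason is that a piece loses rank modulo $p$ with probability about $p^{-(k+1)}$, so some piece does so for most primes up to about $2^{n/(k+1)}$. All these blocks are injective and have condition number at most $3$. Thus neither the preimages nor the singular values detect the transition.

### 3.2 Analysis of a Random ReLU Layer

We now return to the expanding layer $\operatorname{ReLU}(Ax)$ studied in [4, 16]. It has exponentially many pieces, and a decoder that stores a left inverse for each of them is exponentially large. However, the redundancy that makes the layer injective also removes all odd primes from $q(F)$.

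**Theorem 10 (Small decoders for random layers).** Let $A\in\{-1,0,1\}^{m\times n}$ have independent uniform entries, with $m\ge Cn$. With probability at least $1-2e^{-cm}$, there is a ReLU network $G$ of size $\operatorname{poly}(m)$ such that

$$G(\operatorname{ReLU}(Ax))=x\qquad\text{for all }x\in\mathbb R^n .$$

## 4 Conclusion and Outlook

We characterized the size of the exact inverse of a ReLU network up to a polynomial. Beyond the cost of numerical inversion, the only obstruction is the inverse denominator. It is exponentially long for explicit and for random bijective residual blocks. It is short for volume-preserving blocks and for sufficiently redundant random layers.

Some questions remain open. Our lower bounds for unrestricted depth count the digits of the weights. For arbitrary real weights, Theorem 8 gives a superpolynomial number of neurons only at depth $o(r/\log r)$. Theorem 9 uses weights with about $2n$ digits, and we expect the same law at constant precision. Finally, the polynomial in Theorem 4 is large, and it would be useful to find decoders of practical size for the layers in Theorem 10.

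## References

[1] R. Arora, A. Basu, P. Mianjy, A. Mukherjee. Understanding deep neural networks with rectified linear units. ICLR, 2018.

[2] G. Averkov, C. Hojny, M. Merkert. On the expressiveness of rational ReLU neural networks with bounded depth. ICLR, 2025.

[3] P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation, 1998.

[4] J. Behrmann, S. Dittmer, P. Fernsel, P. Maaß. Analysis of invariance and robustness via invertibility of ReLU-networks. arXiv:1806.09730, 2018.

[5] J. Behrmann, W. Grathwohl, R. Chen, D. Duvenaud, J.-H. Jacobsen. Invertible residual networks. ICML, 2019.

[6] F. Brunck, C. Hertrich, K. Ruess, J. Stade, A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[7] L. Dinh, D. Krueger, Y. Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.

[8] C. Haase, C. Hertrich, G. Loho. Lower bounds on the depth of integral ReLU neural networks via lattice polytopes. ICLR, 2023.

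[9] D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.

[10] C. Hertrich, L. Sering. ReLU neural networks of polynomial size for exact maximum flow computation. IPCO, 2023.

[11] R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM Journal on Computing, 1979.

[12] N. Krishnan, E. Mossel. Depth lower bounds for ReLU networks with binary inputs. arXiv:2606.18540, 2026.

[13] J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. SIAM Journal on Mathematical Analysis, 2021.

[14] H. Nguyen, M. M. Wood. Random integral matrices: universality of surjectivity and the cokernel. Inventiones Mathematicae, 2022.

[15] B. Poonen. Squarefree values of multivariable polynomials. Duke Mathematical Journal, 2003.

[16] M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. JMLR, 2022.

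[17] I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

[18] A. Schrijver. Theory of Linear and Integer Programming. Wiley, 1986.

[19] W. Shang, K. Sohn, D. Almeida, H. Lee. Understanding and improving convolutional neural networks via concatenated rectified linear units. ICML, 2016.

[20] É. Tardos. A strongly polynomial algorithm to solve combinatorial linear programs. Operations Research, 1986.

[21] M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

[22] G. Vardi, D. Reichman, T. Pitassi, O. Shamir. Size and depth separation in approximating benign functions with neural networks. COLT, 2021.

[23] Y. Xia, H. Zhou. The optimal condition number for ReLU function. arXiv:2504.12194, 2025.

[24] X. Xie. The injectivity threshold of a Gaussian ReLU layer. arXiv:2610.07492, 2026.

## A1 Appendix for Section 2

We use three standard facts:

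- Rational linear programs can be solved in polynomial time. A finite optimum is attained and is a rational number of polynomial length [18].
- The Smith normal form of an integer matrix and its transformation matrices can be computed in polynomial time [11].
- A polynomial-time algorithm has Boolean circuits of polynomial size.

### A1.1 Preliminaries

**Proof (Lemma 2, Invariance modulo a prime).** Let $d$ be an $n\times n$ minor of $TJ$. The adjugate of the corresponding submatrix, padded with zero columns, is an integer matrix $K$ with $K(TJ)=dI$. Hence $q(J)\mid d$. If $TJ$ has rank $n$ modulo $p$, some such $d$ is prime to $p$, so $p\nmid q(J)$. Conversely, if $p\nmid Tq(J)$, an integer identity $K(TJ)=Tq(J)I$ shows that $TJ$ has rank $n$ modulo $p$. ∎

Let $F$ have $N$ hidden neurons with pre-activations $z=z(x)\in\mathbb R^N$. Then

$$z=W_0x+W_1\operatorname{ReLU}(z),\qquad F(x)=W_2x+W_3\operatorname{ReLU}(z),$$

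with $W_1$ strictly lower triangular. Put $M=2^s$, and let $\Delta\le M$ be the product of the denominators of the weights. The product of the weights along any path lies in $\Delta^{-1}\mathbb Z$. The absolute values of these products, summed over all paths ending in a given node, total at most $\prod_w(1+|w|)\le M$. Induction along the graph gives the following rule.

> **Perturbation rule.** Replace the activations by arbitrary 1-Lipschitz functions. If errors of size at most $\eta$ are added to the inputs and to the activations, then all pre-activations and outputs change by at most $M\eta$.

In particular, $z$ and $F$ are $M$-Lipschitz.

For a pattern $\sigma\in\{0,1\}^N$, let $D_\sigma=\operatorname{diag}(\sigma)$. Replacing ReLU by $D_\sigma$ gives a linear network with pre-activations $z^\sigma(x)$ and output $J_\sigma x$. Define $e^\sigma(x)=\operatorname{ReLU}(z(x))-D_\sigma z(x)$, that is,

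$$e^\sigma_i(x)=\sigma_i\operatorname{ReLU}(-z_i(x))+(1-\sigma_i)\operatorname{ReLU}(z_i(x)).\tag{3}$$

This equals $|z_i(x)|$ if $\sigma_i$ disagrees with the sign of $z_i(x)$, and zero otherwise. The true network is the linear network with the errors $e^\sigma(x)$ added to its activations. Therefore

$$F(x)=J_\sigma x+B_\sigma e^\sigma(x),\qquad|z(x)-z^\sigma(x)|\le M|e^\sigma(x)|,\tag{4}$$

where $B_\sigma=W_3(I-D_\sigma W_1)^{-1}$. Both $J_\sigma$ and $B_\sigma$ have norm at most $M$ and entries in $\Delta^{-1}\mathbb Z$.

The set where $e^\sigma=0$ is the polyhedral cone

$$P_\sigma=\{x:(2\sigma_i-1)z_i^\sigma(x)\ge0\text{ for all }i\}.$$

We call $\sigma$ *admissible* if $P_\sigma$ has interior points. In that case $J_\sigma$ is a piece.

Given a rational point $x$, an admissible $\sigma$ with $x\in P_\sigma$ can be found in polynomial time. Evaluate the network symbolically at $x+(\tau,\tau^2,\dots,\tau^n)$ for infinitesimal $\tau>0$, and set $\sigma_i=1$ if $z_i$ is positive there. Each linear form $z_i^\sigma$ is either identically zero or nonzero at this point for small $\tau$. Hence the point is interior to $P_\sigma$, and $x\in P_\sigma$ since the cone is closed.

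**Lemma 11 (Stability).** There is an integer $\Lambda=2^{\operatorname{poly}(s)}$ such that $|x-x'|\le\Lambda|F(x)-F(x')|$ for all $x,x'$.

**Proof.** Fix two patterns $\sigma,\sigma'$ and a coordinate $j$. Minimize $|J_\sigma x-J_{\sigma'}x'|$ subject to $x\in P_\sigma$, $x'\in P_{\sigma'}$ and $x_j-x_j'=1$. This is a linear program of length $\operatorname{poly}(s)$. If it is feasible, its optimum is attained, and it is positive because $F$ is injective. Thus the optimum is at least $2^{-\operatorname{poly}(s)}$. The claim follows by homogeneity. ∎

### A1.2 Two Lemmas for the Construction

The first lemma lets a Boolean circuit choose a linear map, which the network then applies without rounding.

**Lemma 12 (Circuit-controlled linear maps).** Let $T=2^b$. Suppose a Boolean circuit of size $g$ maps each $\kappa\in\{-T,\dots,T-1\}^d$ to a matrix $\Phi(\kappa)\in\mathbb Z^{n\times d}$. There is a network without biases, of size $\operatorname{poly}(g)$, with the following property. On an input $(w,u)$ with $u>0$ and $|w|\le(T-1)u$, its $i$-th output lies between the least and the greatest of the numbers

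$$(\Phi(\kappa)w)_i,\qquad|\kappa-w/u|\le1 .$$

**Proof.** Maxima and minima of two numbers are networks of constant size without biases. Put $\gamma=1/(2d+1)$. For $j=0,\dots,2d$, let $\kappa^j=\lfloor w/u+j\gamma\rfloor$, taken coordinatewise. Call $j$ *good* if no coordinate of $w/u+j\gamma$ has fractional part in $(1-\gamma,1)$. Each coordinate excludes at most one $j$, so at least $d+1$ shifts are good.

For each $j$ we build a network that outputs $\Phi(\kappa^j)w$ whenever $j$ is good. The bits $0$ and $1$ are represented by the numbers $0$ and $u$.

For a coordinate $i$, start with $v=w_i+(T+j\gamma)u\in[0,2Tu)$. For $a=b,b-1,\dots,0$, set

$$\beta_a=\min\Big\{u,\ \gamma^{-1}\operatorname{ReLU}\big(v-(2^a-\gamma)u\big)\Big\},\qquad v\leftarrow v-2^a\beta_a .$$

If $j$ is good, then at each stage either $v\ge2^au$ or $v\le(2^a-\gamma)u$. So the $\beta_a$ represent the binary digits of $\kappa^j_i+T$.

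The gates AND, OR and NOT are computed by $\min$, $\max$ and $\beta\mapsto u-\beta$. We thus obtain the digits of the positive and negative parts of all entries of $\Phi(\kappa^j)$. If $\beta$ represents a bit, the product of this bit with $w_i$ is $\max\{-T\beta,\min\{w_i,T\beta\}\}$. Summing these products with weights $\pm2^a$ gives $\Phi(\kappa^j)w$.

Finally, take the coordinatewise median of the $2d+1$ results with a sorting network. A majority of the shifts are good, so each median lies between two results of good shifts. ∎

The second lemma replaces an arbitrary real point by a bounded rational point around which the network looks almost the same. Put

$$R=M\Lambda+2,\qquad\operatorname{clip}(a)=\max\{-R,\min\{a,R\}\}.$$

**Lemma 13 (Local model).** Let $\xi\in\mathbb R^n$, let $0<\eta\le1/(10M^2)$ be rational, and let $\zeta\in\mathbb Q^N$ satisfy $|\zeta-\operatorname{clip}z(\xi)|\le2\eta$. From $F$, $\eta$ and $\zeta$ one can compute in polynomial time a point $\xi'\in\mathbb Q^n$ such that:

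1. $|\xi'|\le R'$, where $R'=2^{\operatorname{poly}(s)}$ does not depend on $\eta$;
2. $|\operatorname{clip}z(\xi')-\operatorname{clip}z(\xi)|\le10M^2\eta$;
3. for all $h$ with $|h|\le\Lambda$,
$$\big|\big(F(\xi'+h)-F(\xi')\big)-\big(F(\xi+h)-F(\xi)\big)\big|\le10M^3\eta .$$

**Proof.** Let $\pi$ be the pattern with $\pi_i=1$ exactly when $\zeta_i>0$. If $\pi_i$ disagrees with the sign of $z_i(\xi)$, then $|z_i(\xi)|\le2\eta$. By (4), the point $\xi'=\xi$ therefore solves

$$|\operatorname{clip}z^\pi(\xi')-\zeta|\le4M\eta .\tag{5}$$

Since clip is monotone, (5) confines each linear form $z_i^\pi(\xi')$ to a closed interval or half-line whose finite endpoints lie in $[-R,R]$. It is thus a feasible system of linear inequalities. Its coefficients lie in $\Delta^{-1}\mathbb Z$ and are bounded by $M$. By Cramer's rule it has a solution of norm at most $R'=2^{\operatorname{poly}(s)}$. We compute such a solution $\xi'$ by linear programming. This gives the first statement.

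By (5), if $\pi_i$ disagrees with the sign of $z_i^\pi(\xi')$, then $|z_i^\pi(\xi')|\le4M\eta$. So at $\xi'$ the linear network is the true network with errors of size at most $4M\eta$. The perturbation rule gives $|z(\xi')-z^\pi(\xi')|\le4M^2\eta$. The second statement follows, since $4M^2+4M+2\le10M^2$.

For the third statement, define the 1-Lipschitz functions

$$\varphi_i(a)=\operatorname{ReLU}(z_i(\xi)+a)-\operatorname{ReLU}(z_i(\xi)),$$

and define $\varphi_i'$ in the same way from $\xi'$. The increment $v=z(\xi+h)-z(\xi)$ satisfies

$$v=W_0h+W_1\varphi(v),\qquad F(\xi+h)-F(\xi)=W_2h+W_3\varphi(v).$$

The increments at $\xi'$ satisfy the same equations with $\varphi'$. For $|a|\le R$, the value $\varphi_i(a)$ is a 1-Lipschitz function of $\operatorname{clip}z_i(\xi)$. Since $|v|\le M\Lambda\le R$, the second statement gives $|\varphi(v)-\varphi'(v)|\le10M^2\eta$. Now apply the perturbation rule to the network with activations $\varphi'$. ∎

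### A1.3 Proof of Theorem 4 (Size of exact inverses)

**Lower bounds.** Let $G$ be a decoder of size $\ell$, and let $F(x)=Jx$ on an open set. The network $G$ has finitely many activation patterns. One of them occurs at $F(x)$ for a set of such $x$ of positive measure. If $y\mapsto Ky+b$ is the affine map of this pattern, then $KJx+b=x$ on that set. Hence

$$KJ=I.\tag{6}$$

Each entry of $K$ is a sum of products of weights along paths. So $\Delta_GK$ is an integer matrix, where $\Delta_G\le2^\ell$ is the product of the denominators in $G$. It follows that $q(J)\mid\Delta_G$ for every piece, and thus $\log q(F)\le\ell$.

The network $G$ is $2^\ell$-Lipschitz and can be evaluated at rational points in polynomial time. Evaluating it and rounding the result gives an approximate inverter with $t=\ell+s^{C_0}+1$. Hence $\operatorname{Circ}(F)\le\operatorname{poly}(s+\ell)$.

**Setup for the upper bound.** Fix a smallest approximate inverter, with precision $t\le\operatorname{Circ}(F)$. One exists by Lemma 11. Put $\eta=2^{-t-5}M^{-3}$.

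The decoder receives $y=F(x)$ and keeps an estimate $\xi$, starting from $\xi=0$. Each step first computes

$$\rho=|y-F(\xi)|,$$

$$w=\Big(\rho,\;\;y-F(\xi),\;\;\min\{\operatorname{ReLU}(z(\xi)),R\rho\},\;\;\min\{\operatorname{ReLU}(-z(\xi)),R\rho\}\Big).$$

This takes a network of size $\operatorname{poly}(s)$, and $|w|\le R\rho$. The step then applies Lemma 12 with $u=\eta\rho$ and the least power of two $T\ge R/\eta+1$. It divides the result by a fixed integer and adds it to $\xi$.

If $\rho=0$, then $\xi=x$ by injectivity. In this case $(w,u)=0$ and the step leaves $\xi$ unchanged.

If $\rho>0$, the circuit in Lemma 12 receives $w/\rho$ up to an error of $\eta$. It suffices to bound the error of the new estimate for every such approximation, because bounds in the maximum norm pass to coordinatewise intermediate values. By homogeneity we may rescale $x$, $y$ and $\xi$ so that $\rho=1$. Then $h=x-\xi$ satisfies $|h|\le\Lambda$. The circuit knows $\operatorname{clip}z(\xi)$ up to $2\eta$, and it starts by computing the point $\xi'$ of Lemma 13. We use two kinds of steps.

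**Linear step.** The circuit finds an admissible $\sigma$ with $\xi'\in P_\sigma$. From the Smith normal form of $\Delta J_\sigma$, it computes a matrix $K$ such that $KJ_\sigma=I$ and $q(J_\sigma)K$ is an integer matrix. Computing $K$ from $\sigma$ takes time $\operatorname{poly}(s)$. Hence $M|K|\le\Lambda_1$ for a fixed $\Lambda_1=2^{\operatorname{poly}(s)}$.

Consider a neuron with $|z_i(\xi)|\ge R$. By Lemma 13, $z_i(\xi')$ has the same strict sign as $z_i(\xi)$. So does $z_i(x)$, because $|z_i(x)-z_i(\xi)|\le M\Lambda<R$. Therefore

$$e_i^\sigma(\xi)=e_i^\sigma(x)=0\qquad\text{whenever }|z_i(\xi)|\ge R.\tag{7}$$

By (3) and (7), each $e_i^\sigma(\xi)$ equals a coordinate of $w$, selected by $\sigma_i$. By (4),

$$Ky=\xi+K\big(y-F(\xi)+B_\sigma e^\sigma(\xi)\big).$$

The second term is a linear function of $w$ with coefficients in $(q(F)\Delta)^{-1}\mathbb Z$. The circuit outputs these coefficients multiplied by $q(F)\Delta$, and the network divides by this fixed integer. The new estimate is then $Ky$.

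Applying (4) at $x$ gives $Ky-x=KB_\sigma e^\sigma(x)$. By (7), only neurons with $|z_i(x)|\le2R$ contribute to $e^\sigma(x)$. Undoing the rescaling, we obtain

$$|\xi_{\mathrm{new}}-x|\le\Lambda_1\mu,\qquad\mu=\max\{|z_i(x)|:i\in U(\rho)\},\tag{8}$$

where $U(\rho)=\{i:0<|z_i(x)|\le2R\rho\}$ and $\max\emptyset=0$.

**Refining step.** Again let $\rho=1$. The circuit adds its approximation of $y-F(\xi)$ to $F(\xi')$. By Lemma 13, the result is within $11M^3\eta\le2^{-t-1}$ of $F(\xi'+h)$.

Let $R''$ be the least power of two with $R''\ge R'+\Lambda$. The circuit divides the result by $R''$, rounds it to $2^{-t}\mathbb Z^m$, and calls the approximate inverter. This returns $(\xi'+h)/R''$ up to an error of $2^{-s^{C_0}}$. After multiplying by $R''$, subtracting $\xi'$ and rounding, the circuit has a vector $\tilde h\in2^{-s^{C_0}}\mathbb Z^n$ with

$$|\tilde h-h|\le(R''+1)\,2^{-s^{C_0}}\le\theta:=\frac1{4RM^2\Lambda_1}.$$

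We choose $C_0$ so that the last inequality holds for all $s\ge2$. This is possible because $R$, $R''$, $M$ and $\Lambda_1$ are at most $2^{\operatorname{poly}(s)}$, with polynomials that do not depend on $C_0$ or $t$.

The update $\rho\tilde h$ is linear in the first coordinate of $w$, with the fixed denominator $2^{s^{C_0}}$. Undoing the rescaling, we obtain

$$|\xi_{\mathrm{new}}-x|\le\theta\rho .\tag{9}$$

**Termination.** A round consists of a linear step followed by a refining step. Let $\rho$ and $\mu$ refer to the start of a round. If $U(\rho)$ is empty, then (8) shows that the estimate becomes exactly $x$, and it stays there.

Otherwise $\mu>0$. By (8), the residual after the linear step is at most $M\Lambda_1\mu$. By (9), the residual after the round satisfies $\rho'\le\theta M^2\Lambda_1\mu$. Thus

$$2R\rho'\le\mu/2<\mu\le2R\rho ,$$

so $U(\rho')$ is a proper subset of $U(\rho)$. After $N+1$ rounds the estimate equals $x$, for every $x\in\mathbb R^n$.

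Each of the $2(N+1)$ steps uses a circuit of size $\operatorname{poly}(s+\operatorname{Circ}(F)+\log q(F))$. Values are passed between subnetworks as $\operatorname{ReLU}(a)-\operatorname{ReLU}(-a)$, so their sizes add up to a constant factor. Lemma 12 now gives the upper bound. ∎

### A1.4 Remaining Proofs

**Proof (Corollary 5, Layers and residual blocks).** For the first statement we show $\operatorname{Circ}(F)\le\operatorname{poly}(s)$. Let $|y-F(x)|\le\eta=2^{-t}$.

For a layer with rows $a_i$, we relax the mixed linear system of [4]. We require $\langle a_i,x'\rangle\le y_i+\eta$ for all $i$, and $\langle a_i,x'\rangle\ge y_i-\eta$ whenever $y_i>\eta$. The point $x$ is feasible, and every solution satisfies $|F(x')-y|\le\eta$. Lemma 11 gives $|x'-x|\le2\Lambda\eta$.

For a residual block, iterate $x'\leftarrow y-H(x')$ on the first $n$ coordinates, rounding to precision $\eta$. This contraction comes within $O(\sqrt n\,\eta)$ of $x$ after $\operatorname{poly}(s+t)$ iterations. In both cases $t=\operatorname{poly}(s)$ suffices.

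For the second statement, Lemma 2 shows that every $q(J)$ divides the same nonzero integer $\det(\Delta J)$. This integer has $\operatorname{poly}(s)$ digits.

For the third statement, finding $\sigma$ and $x'\in P_\sigma$ with $|J_\sigma x'-y|\le\eta$ is an $\mathsf{NP}$ search problem. If $\mathsf{NP}\subseteq\mathsf{P/poly}$, it has circuits of polynomial size. By Lemma 11, these give approximate inverters with $t=\operatorname{poly}(s)$. ∎

**Proof (Theorem 6, Real weights).** Let $P\le mn(N_G+1)^D$ be the number of paths from an input to an output of $G$. Let $\omega\in\mathbb R^P$ list the products of the weights along these paths.

As in (6), every piece $J$ has a pattern of $G$ whose matrix $K$ satisfies $KJ=I$. The entry $K_{ij}$ is the sum of the coordinates of $\omega$ over the active paths from input $j$ to output $i$. Fix these patterns, and regard the equations $K(\Delta J)=\Delta I$, for all pieces together, as one linear system in $\omega$. Its coefficients are integers of absolute value at most $\Delta M\le4^s$.

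The system has a real solution. By Cramer's rule and Hadamard's inequality, it therefore has a rational solution with a common denominator $Q\le(\sqrt P\,4^s)^P$. This solution need not come from a network. It still gives every piece a left inverse with entries in $Q^{-1}\mathbb Z$. Thus $q(F)\mid Q$, and

$$\log q(F)\le P\big(2s+\tfrac12\log P\big).$$

There are at most $2^s$ pieces, so $\log q(F)\le2^s\operatorname{poly}(s)$ by Lemma 2. Hence either $P\ge\log q(F)$, or $\log P=O(s)$. In both cases $P\ge c\,s^{-1}\log q(F)$. The claim follows from $mn\le s^2$. ∎

**Proof (Theorem 8, Exponentially large inverse).** On the orthant where exactly the coordinates in a set $S$ are positive, the piece is $J_S=I-\delta AD_S$, where $D_S$ is the diagonal indicator matrix of $S$. Its determinant is $\det(I-\delta A_{S,S})$, where $A_{S,S}$ is the principal submatrix.

Put $h=\lceil r/2\rceil$. Let $S$ consist of all $a_j$, all $d_j$, the coordinate $e_1$, and at most one of $b_j,c_j$ for each odd $j=2i-1$, where $1\le i\le h$. The directed cycles in the graph of $A_{S,S}$ are

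$$e_1\to a_1\to\dots\to a_j\to(b_j\text{ or }c_j)\to d_j\to\dots\to d_1\to e_1 .$$

Such a cycle has length $2j+2=4i$. Its sign is $+$ through $b_j$ and $-$ through $c_j$. All cycles contain $e_1$, so no two are disjoint. The cycle expansion of the determinant gives

$$\det J_S=1-\sum_{i=1}^h\varepsilon_i\,\delta^{4i},\tag{10}$$

and every choice of $\varepsilon_i\in\{-1,0,1\}$ occurs.

Let $p<2^{h+1}$ be an odd prime. Then $\delta$ is a unit modulo $p$. Two of the $2^{h+1}$ subset sums of $1,\delta^4,\dots,\delta^{4h}$ agree modulo $p$. Subtract them and divide by the remaining term with the smallest exponent. This shows that one of the numbers (10) vanishes modulo $p$. By Lemma 2 with $T=1/\delta$, the prime $p$ divides $q(F_r)$.

Chebyshev's estimate for the product of the primes below $2^{h+1}$ now gives $\log q(F_r)\ge c\,2^{r/2}$. Apply Theorems 4 and 6, with $s=O(r\log(1/\delta))$. ∎

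## A2 Proofs for Section 3

**Proof (Theorem 9, Trade-off between redundancy and size).** We may assume that $n$ is large. Put $Y=2^{n/(k+1)}$. Let $E$ be the matrix of $x\mapsto(x,0)$, and let $X=TE+A$. The pieces are $J_S=T^{-1}(TE+AD_S)$ for $S\subseteq\{1,\dots,n\}$.

Let $X_S$ be the submatrix of $X$ with columns $S$ and rows $S\cup\{n+1,\dots,n+k\}$. The columns of $TJ_S$ outside $S$ are $T$ times the corresponding unit vectors. So by Lemma 2, an odd prime $p$ divides $q(F)$ if and only if some $X_S$ has dependent columns modulo $p$.

*Lower bound.* If $Y<n^3$, both lower bounds are trivial. Otherwise, let $p$ be a prime in $(Y/(2n),Y/n]$, so that $n\le p\le2^n$. The law of $X$ modulo $p$ is within total variation distance $2n^2p/4^n$ of the uniform law. Suppose for the moment that it is uniform.

For each line of $\mathbb F_p^n$, spanned by a vector $v$, consider the event that $(Xv)_i=0$ for all $i\in\operatorname{supp}v$ and all $i>n$. Any one of these events forces $p\mid q(F)$. They are pairwise independent, because $Xv$ and $Xv'$ are independent for linearly independent $v,v'$. The expected number of events that occur is

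$$\lambda=\sum_{h=1}^n\binom nh\frac{(p-1)^{h-1}}{p^{h+k}}=\frac{(2-1/p)^n-1}{(p-1)p^k}\ge\frac{2^{n-2}}{p^{k+1}}\ge\frac n4 .$$

By Chebyshev's inequality, the probability that none occurs is at most $1/\lambda$.

Hence, under the true law, each prime in the interval divides $q(F)$ with probability $1-O(1/n)$. By Markov's inequality, at least half of these primes do so with probability $1-O(1/n)$. The prime number theorem then gives $\log q(F)\ge cY/n$. The lower bounds follow from Theorems 4 and 6.

*Upper bound.* By Corollary 5 it suffices to show $\log q(F)\le Y\operatorname{poly}(n)$. Each $q(J_S)$ has $\operatorname{poly}(n)$ digits by Lemma 2. This settles the case $k=0$, where there are $Y$ pieces. It also shows that every prime power dividing $q(F)$ has $\operatorname{poly}(n)$ digits. For $k\ge1$, it therefore remains to count the prime factors of $q(F)$.

Let $5\le p\le4^n$. Each entry of $X$ takes any given residue with probability at most $2/p$. A vector of such independent entries lies in a fixed subspace of codimension $d$ with probability at most $(2/p)^d$, since on the subspace $d$ of the coordinates are determined by the others. Exposing the columns of $X_S$ one at a time and summing over $S$, we get

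$$\mathbb P\big(p\mid q(F)\big)\le2^n\sum_{d\ge k+1}(2/p)^d\le2\,(2Y/p)^{k+1}.$$

For $p\ge2Y$ this is at most $8Y^2/p^2$. So the expected number of primes $p\le4^n$ dividing $q(F)$ is $O(Y)$. With probability $1-O(1/n)$ there are at most $nY$ of them.

For primes $p>4^n$ we use an argument in the style of the Ekedahl–Poonen sieve [15]. Fix $S$ and relabel its elements as $1,\dots,h$. Let $X^{(j)}$ be the submatrix of $X$ with columns $1,\dots,j$ and rows $1,\dots,j,n+1$. If $X_S$ has dependent columns modulo such a prime, then so does $X^{(h)}$. We bound the probability that $j$ is the first index for which $X^{(j)}$ has dependent columns modulo some $p>4^n$.

Let $d_j$ be the determinant of $X^{(j)}$ with row $j$ deleted. It is affine in the entry $X_{n+1,j}$. The coefficient of this entry is, up to sign, a principal minor of the top $n$ rows of $X$. This minor is nonzero because $\|A\|_2<T$. Hence $\mathbb P(d_j=0)\le4^{-n}$.

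Now condition on all entries except $X_{jj}$, which fixes $d_j$ and $X^{(j-1)}$, and suppose $d_j\ne0$. The prime $p$ must divide $d_j$. Since $|d_j|\le(2T)^n$, there are $O(n)$ candidates above $4^n$. By the minimality of $j$, the columns of $X^{(j-1)}$ are independent modulo each candidate. A dependence in $X^{(j)}$ then expresses its last column through the earlier ones, with coefficients determined by the rows other than $j$. This determines $X_{jj}$ modulo $p$, an event of probability at most $4^{-n}$.

Summing over the candidates, over $j$ and over $S$, the probability that a prime above $4^n$ divides $q(F)$ is $O(n^22^{-n})$. ∎

**Proof (Theorem 10, Small decoders for random layers).** Let $F(x)=\operatorname{ReLU}(Ax)$, and let $p$ be an odd prime. For $x\in\mathbb R^n\setminus\{0\}$ and $v\in\mathbb F_p^n\setminus\{0\}$, put

$$\Omega(x,v)=\{a\in\{-1,0,1\}^n:\langle a,x\rangle>0,\ \langle a,v\rangle\not\equiv0\bmod p\}.$$

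For uniform $a$, each of the events $\langle a,x\rangle=0$ and $\langle a,v\rangle\equiv0$ has probability at most $1/3$. By the symmetry $a\mapsto-a$, the set $\Omega(x,v)$ has probability at least $1/6$.

Linear halfspaces have VC dimension at most $n$. So do linear hyperplanes over any field, since among $n+1$ vectors one lies in the span of the others. Hence the sets $\Omega(x,v)$ form a class of VC dimension $O(n)$, uniformly in $p$.

The ε-net theorem [9] states that for a class of VC dimension $d$ whose sets have probability at least $1/6$, a sample of $\ell\ge Cd$ independent points meets every set with probability at least $1-e^{-c\ell}$. Split the rows of $A$ into two nearly equal halves. Call a half *$p$-good* if it meets every $\Omega(x,v)$. This means that for every $x\ne0$, its strictly active rows have rank $n$ modulo $p$. For each fixed $p$, a half is $p$-good with probability at least $1-e^{-c_1m}$, where $c_1>0$ is an absolute constant.

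Suppose the first half is $3$-good. For every $x\ne0$, its active rows then have rank $n$ over $\mathbb Q$. Thus the positive coordinates of $F(x)$ determine $x$, and $F$ is injective. By Sauer's lemma, the first half has at most $(em/n)^n$ different sets of active rows. For each such set arising from some $x\ne0$, fix a nonzero $n\times n$ minor. Its absolute value is at most $n!\le2^{n^2}$. By Lemma 2, every $q(J)$ divides one of these minors.

Let $\mathcal P$ be the set of odd primes that divide at least one of them. For $C$ large enough, it has at most

$$n^2(em/n)^n\le e^{c_1m/2}$$

elements. It depends only on the first half. So with conditional probability at least $1-e^{-c_1m/2}$, the second half is $p$-good for every $p\in\mathcal P$.

On this event, Lemma 2 shows that no odd prime divides any $q(J)$. Each $q(J)$ is then a power of two that is at most $2^{n^2}$, and hence $\log q(F)\le n^2$. Corollary 5 gives a decoder of size $\operatorname{poly}(m)$. ∎
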